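\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\RSD}{R^{\mathrm{SD}}}
\newcommand{\RTD}{R^{\mathrm{TD}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Random-Matrix Inputs Beat Gaussian TIN in the Cellular Uplink with Weak, Nearly Opposite Cross Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study treating interference as noise (TIN) in a real Gaussian network where a two-user multiple access channel and a point-to-point link interfere. Let $a,b$ be the cross gains of the two uplink users. Chaaban and Sezgin showed that time division (TDMA-TIN) beats naive TIN when $a^2\neq b^2$. We show that naive TIN is sub-optimal whenever $a\neq b$, for all positive powers and by an explicit margin. Our inputs are random matrices with oppositely skewed spectra. We then fix the powers, take all three cross gains sufficiently small, and put $t=a^2+b^2>0$. There are positive constants $c,C$, depending on the powers, for which the following holds. If $|a+b|\le ct$, the best TIN scheme with Gaussian inputs, which is TDMA-TIN with power allocation, misses the sum-capacity by an amount of order exactly $t^3$. TIN with arbitrary $k$-letter inputs recovers at most a fraction $Ck/\log(1/t)$ of this gap. The width of this region is sharp up to a constant factor, since the gap is zero if $|a+b|\ge Ct$.
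\end{abstract}

\section{Introduction}
When the cross gains of a 2-user Gaussian interference channel (IC) are small enough, its sum-capacity is attained by Gaussian codes and receivers that treat interference as noise (TIN) \cite{SKC,MK,AV}. One might expect Gaussian inputs to remain optimal under sufficiently weak interference when a transmitter is added. We show that this can fail, and we determine, up to constant factors, where it fails and by how much.

The network is the PIMAC, in which a two-user multiple access channel (MAC) and a point-to-point (P2P) link share a medium. Let $a$ and $b$ be the gains from the MAC users to the P2P receiver. Chaaban and Sezgin \cite{CS} compared naive TIN with successive decoding (SD-TIN) to a scheme in which the MAC users take turns (TDMA-TIN). The latter is strictly better if $a^2\ne b^2$. Their argument gives no strict gain at $a=-b$, and they left the sum-capacity under weak interference open. Gherekhloo et al.\ \cite{GCDS} found regimes in which TDMA-TIN is within a constant gap of the sum-capacity, and others in which interference alignment beats it at high signal-to-noise ratio. They assume that all interference-to-noise ratios exceed one. Joudeh and Clerckx \cite{JC} gave conditions for TIN to be optimal in generalized degrees of freedom for uplinks with several cells. Such approximations do not decide exact optimality at fixed powers and small gains.

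We prove three results for the real PIMAC with positive powers. Put $t=a^2+b^2$. In the last two results the powers are fixed, all cross gains are sufficiently small, and the constants depend on the powers.
\begin{enumerate}
\item SD-TIN is strictly sub-optimal whenever $a\ne b$, by an explicit margin. For $a=b$ the question reduces to the 2-user IC (Theorem~\ref{thm:rm}).
\item TDMA-TIN with power allocation is the best TIN scheme with Gaussian inputs. In the cusp $|a+b|\le ct$ it misses the sum-capacity by an amount of order exactly $t^3$. For $|a+b|\ge Ct$ it is optimal (Theorem~\ref{thm:cusp}).
\item Arbitrary $k$-letter inputs improve on TDMA-TIN by at most $Ckt^3/\log(1/t)$. For fixed $k$ this order is attained at $a=-b$. Hence TIN needs at least $c\log(1/t)$ letters to reach the sum-capacity in the cusp (Theorem~\ref{thm:k}).
\end{enumerate}

Several ideas come from earlier work. Abbe and Zheng \cite{AZ} improved TIN in the IC with opposite third-order Hermite perturbations. Liu \cite{Liu} used the fact that a sum can be much closer to Gaussian than its summands, and Wydaeghe \cite{W1} recently beat Gaussian Han--Kobayashi coding with scalar perturbations. In a fixed dimension, Cram\'er's theorem prevents such perturbations from cancelling exactly. Bercovici and Voiculescu \cite{BV} discovered that Cram\'er's theorem fails in free probability, and we turn their example into a code.

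The closest converse that we know is \cite[Lemma~4]{W2}. For a purpose-built interference network, it reduces arbitrary inputs to orthogonal subspaces by combining strict convexity with an entropy comparison. Our converse has the same outline. However, the convexity vanishes at $a^2=b^2$, so we need an entropy comparison of the sharp order (Lemma~\ref{lem:key}). Transportation inequalities were applied to interference channels in \cite{PW}.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:schemes} defines the schemes. Sections~\ref{sec:rm}, \ref{sec:ub} and \ref{sec:k} prove the three theorems in order. Section~\ref{sec:disc} discusses them and Section~\ref{sec:concl} lists open questions.

\section{System Model}\label{sec:model}
The receivers observe
\begin{align}
Y_1&=S+gX_3+Z_1, & S&=X_1+X_2,\\
Y_2&=W+X_3+Z_2, & W&=aX_1+bX_2,
\end{align}
with i.i.d.\ $\mathcal N(0,1)$ noises. The real gains $a,b,g$ are called $h_{12},h_{22},h_{31}$ in \cite{CS}. The three messages are independent. Receiver 1 decodes the first two and receiver 2 decodes the third. Transmitter $i$ has average power at most $P_i>0$. We denote by $C_\Sigma$ the sum-capacity, in nats, for vanishing average error probability. Throughout,
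\[
P=P_1+P_2,\qquad t=a^2+b^2,\qquad \delta=|a^2-b^2|.
\]

The letters $c,C$ denote positive constants that depend only on $P_1,P_2,P_3$ and may change from line to line. \emph{Small gains} means that $t+g^2$ is below such a constant. We write $[x]^+=\max(x,0)$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $Z,Z',Z_i'$ denote standard Gaussian vectors independent of everything else.

Let $d_2$ be the quadratic Wasserstein distance. If $G$ is an independent Gaussian vector with covariance at least $s\Id$, convexity of relative entropy gives
\begin{equation}\label{eq:smooth}
D(U+G\,\|\,U'+G)\le d_2(U,U')^2/(2s).
\end{equation}

\section{Treating interference as noise}\label{sec:schemes}
\subsection{SD-TIN}
Define
\[
r(p,q,i)=\frac12\log\Big(1+\frac{p}{1+g^2q}\Big)+\frac12\log\Big(1+\frac{q}{1+i}\Big).
\]
With i.i.d.\ Gaussian inputs at full power, the sum-rate is $\RSD=r(P,P_3,a^2P_1+b^2P_2)$.

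\subsection{TDMA-TIN with power allocation}
MAC user $j$ is active for a fraction $\alpha_j$ of the time, with power $p_j$. During that time user 3 has power $q_j$. With $r_1(p,q)=r(p,q,a^2p)$ and $r_2(p,q)=r(p,q,b^2p)$, Gaussian inputs achieve
\begin{equation}\label{eq:td}
\RTD=\sup\ \alpha_1r_1(p_1,q_1)+\alpha_2r_2(p_2,q_2),
\end{equation}
subject to $\alpha_1+\alpha_2=1$, $\alpha_jp_j=P_j$ and $\alpha_1q_1+\alpha_2q_2=P_3$. The scheme of \cite{CS} is the case $q_1=q_2=P_3$. Their comparison therefore gives $\RTD\ge\RSD$.

\subsection{$k$-letter TIN}
An \emph{input} is a triple $X=(X_1,X_2,X_3)$ of independent random vectors in $\mathbb R^k$ with finite second moments. Put
\begin{equation}\label{eq:F}
F(X)=I(X_1,X_2;Y_1)+I(X_3;Y_2)=h(Y_1)-h(gX_3+Z_1)+h(Y_2)-h(W+Z_2).
\end{equation}
Let $R^{(k)}$ be the supremum of the average of $F/k$ over time sharing among finitely many inputs, with the power constraints met on average. Random coding over blocks of length $k$ and Fano's inequality give the standard formula
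\begin{equation}\label{eq:multi}
C_\Sigma=\sup_kR^{(k)}.
\end{equation}
Let $R^{\mathrm G}$ be the same supremum restricted to Gaussian inputs with arbitrary covariance matrices. It covers all the schemes of \cite{CS}, including power control.

\subsection{Random-matrix TIN (RM-TIN)}
The next fact is due to \cite{BV} for small $\kappa$. For the exact range see \cite{CG}. We include the short proof.

\begin{lemma}\label{lem:free}
If $0<27\kappa^2\le v^3$, there is a compactly supported probability measure $\mu_{v,\kappa}$ with $R$-transform $vw+\kappa w^2$.
\end{lemma}
\begin{proof}
The finite critical points of $\chi(w)=1/w+vw+\kappa w^2$ solve $2\kappa w^3+vw^2=1$. The discriminant $4v^3-108\kappa^2$ is nonnegative, so all finite critical values are real. The branch $G(z)\sim1/z$ of $\chi^{-1}$ at infinity therefore continues analytically to the upper half-plane. It takes no real value there, so $\operatorname{Im}G<0$. Hence $G$ is the Cauchy transform of a probability measure. The support is compact because $G$ is analytic near infinity and real on the real axis there. The $R$-transform is $\chi(w)-1/w$.
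\end{proof}

Let $n=N^2$ and identify $\mathbb R^n$ with the Hermitian $N\times N$ matrices under the inner product $\tr(AB)$. A standard Gaussian vector is then a GUE matrix. Put
\[
\epsilon=\big(\min(P_1,P_2)/3\big)^{3/2}.
\]
Choose real diagonal matrices $\Lambda_1,\Lambda_2$, with norms bounded in $N$, whose spectral distributions converge to $\mu_{P_1,\epsilon}$ and $\mu_{P_2,-\epsilon}$. Shift and scale them so that $\tr\Lambda_i=0$ and $\tr\Lambda_i^2=NP_i$. With independent Haar unitary matrices $U_1,U_2$, the RM-TIN input is
\begin{equation}\label{eq:rm}
X_i=\sqrt N\,U_i\Lambda_iU_i^*\quad(i=1,2),\qquad X_3\sim\mathcal N(0,P_3\Id).
\end{equation}
For $i=1,2$ we have $\E X_i=0$ and $|X_i|^2=nP_i$.

We use Voiculescu's asymptotic freeness theorem and the additivity of the $R$-transform \cite[Secs.~5.3--5.4]{AGZ} in the following form. Let $x,y$ be real and $u\ge0$. As $N\to\infty$, every moment of the spectral distribution of $(xX_1+yX_2+\sqrt uZ)/\sqrt N$ converges, in probability and in mean, to that of the law with $R$-transform $vw+\kappa w^2$, where
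\begin{equation}\label{eq:vk}
v=x^2P_1+y^2P_2+u,\qquad \kappa=(x^3-y^3)\epsilon.
\end{equation}
The first four moments of this law are $0,v,\kappa,2v^2$. For $\kappa=0$ it is the semicircle law.

\section{RM-TIN outperforms SD-TIN}\label{sec:rm}
By \eqref{eq:vk}, the two skews cancel at the MAC receiver. They survive at the P2P receiver unless $a=b$, and there they make the interference less harmful.

\begin{theorem}\label{thm:rm}
For all real $a,b,g$ and all positive powers, with $v_0=1+a^2P_1+b^2P_2$,
\begin{equation}\label{eq:gain}
C_\Sigma\ge\RSD+\frac{(a^3-b^3)^2\min(P_1,P_2)^3}{162}\Big(\frac1{v_0^3}-\frac1{(v_0+P_3)^3}\Big).
\end{equation}
Consequently, $C_\Sigma=\RSD$ if and only if $a=b$ and full-power Gaussian TIN achieves the sum-capacity of the 2-user IC with powers $P,P_3$ and cross gains $a,g$.
\end{theorem}
\begin{proof}
We evaluate $F$ for \eqref{eq:rm} as $N\to\infty$.

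\emph{Receiver 1.} The matrices $S$ and $\sqrt PZ$ are unitarily invariant. We may couple them so that they have the same Haar eigenvectors, with their eigenvalues matched in increasing order. After division by $\sqrt N$, both spectral distributions converge to the semicircle law of variance $P$, and their expected fourth moments are bounded. Hence $d_2(S,\sqrt PZ)^2=o(n)$. By \eqref{eq:smooth}, the divergence of $Y_1$ from $\mathcal N(0,(1+P+g^2P_3)\Id)$ is $o(n)$. Since $\E|Y_1|^2=n(1+P+g^2P_3)$, this divergence equals the difference of the two entropies. Thus
\begin{equation}\label{eq:rx1}
\frac1nI(X_1,X_2;Y_1)\to\frac12\log\Big(1+\frac P{1+g^2P_3}\Big).
\end{equation}

\emph{Receiver 2.} Let $J$ denote the trace of the Fisher information matrix. De Bruijn's identity gives
\begin{equation}\label{eq:db}
I(X_3;Y_2)=\frac12\int_1^{1+P_3}J(W+\sqrt uZ)\,du.
\end{equation}
For $Y=W+\sqrt uZ$ and a polynomial vector field $f$, integration by parts and the Cauchy--Schwarz inequality give
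\begin{equation}\label{eq:cr}
J(Y)\ge\frac{(\E\dv f(Y))^2}{\E|f(Y)|^2}.
\end{equation}
Take $v,\kappa$ from \eqref{eq:vk} with $(x,y)=(a,b)$, and let
\[
f(Y)=Y-\beta\sqrt N\,(Y^2/N-v\Id),\qquad \beta=\kappa/v^2.
\]
The derivative of $Y\mapsto Y^2$ is $H\mapsto YH+HY$. Its trace is $2N\tr Y$, which has mean zero. So $\E\dv f=n$. The four limiting moments give
\[
\frac1n\E|f(Y)|^2\to v-2\beta\kappa+\beta^2v^2=v-\frac{\kappa^2}{v^2}.
\]
This limit is positive by \eqref{eq:cr}, since $J(Y)\le n/u$. Hence $\liminf J(Y)/n\ge1/v+\kappa^2/v^4$. As $u$ ranges over $[1,1+P_3]$, $v$ ranges over $[v_0,v_0+P_3]$. Fatou's lemma yields
\[
\liminf\frac1nI(X_3;Y_2)\ge\frac12\log\Big(1+\frac{P_3}{v_0}\Big)+\frac{\kappa^2}6\Big(\frac1{v_0^3}-\frac1{(v_0+P_3)^3}\Big).
\]
Together with \eqref{eq:rx1} and \eqref{eq:multi}, this proves \eqref{eq:gain}.

The margin in \eqref{eq:gain} is positive if $a\ne b$. If $a=b$, the PIMAC and the stated IC have the same sum-capacity (compare \cite{CS,CS2}). Indeed, centering the two MAC codebooks and adding their words gives an IC code of power at most $P$. Conversely, the MAC users can run an IC code in turn, for fractions $P_1/P$ and $P_2/P$ of the time. Finally, $\RSD$ is the full-power Gaussian TIN rate of this IC.
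\end{proof}

\section{Sum-capacity upper bounds}\label{sec:ub}
A genie-aided bound was given in \cite{CS2} and a Z-channel bound in \cite[Theorem~1]{CS}. The latter exceeds $\RSD$ by an amount of order $t$ for small gains. The next bound matches Theorem~\ref{thm:rm} at order $t^3$.

\begin{theorem}\label{thm:cusp}
Fix $P_1,P_2,P_3>0$. For small gains, $R^{\mathrm G}=\RTD$ and
\begin{equation}\label{eq:cusp}
c\,t\,\big[t^2-C(a+b)^2\big]^+\ \le\ C_\Sigma-\RTD\ \le\ C\,t\,\big[t^2-c(a+b)^2\big]^+ .
\end{equation}
\end{theorem}

We first bound the loss that Gaussian MAC inputs suffer when their covariances overlap. We then bound the gain from non-Gaussian inputs in terms of the same overlap. The gains are small for the rest of this section.

\subsection{The Lagrangian}
\begin{lemma}\label{lem:mult}
The supremum in \eqref{eq:td} is attained, with $(p_j,q_j)\to(P,P_3)$ as the gains tend to zero. There are $\lambda_0,\dots,\lambda_3$ such that, for $j=1,2$, the function
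\begin{equation}\label{eq:kkt}
r_j(p,q)-\lambda_jp-\lambda_3q-\lambda_0
\end{equation}
and its gradient vanish at $(p_j,q_j)$. Moreover, $\RTD=\lambda_0+\sum_{i=1}^3\lambda_iP_i$ and $\RTD-\RSD\le C\delta^2$.
\end{lemma}
\begin{proof}
In the variables $(\alpha_1,\alpha_1q_1)\in[0,1]\times[0,P_3]$, the objective extends continuously to the boundary, jointly with the gains. At zero gains, strict concavity of the logarithm shows that the only maximizer is the interior point $\alpha_1=P_1/P$, $q_1=P_3$. For small gains every maximizer is close to this point. Fix one and put $\lambda_j=\partial_pr_j(p_j,q_j)$. Stationarity in $\alpha_1q_1$ says that $\partial_qr_j(p_j,q_j)$ has a common value $\lambda_3$. Stationarity in $\alpha_1$ says that $r_j(p_j,q_j)-\lambda_jp_j-\lambda_3q_j$ has a common value $\lambda_0$. Averaging over $j$ gives the formula for $\RTD$.

Let the random vector $(p,q,i)$ equal $(p_1,q_1,a^2p_1)$ with probability $\alpha_1$ and $(p_2,q_2,b^2p_2)$ otherwise. Then $\RTD=\E r(p,q,i)$ and $\RSD=r(\E p,\E q,\E i)$. Near $(P,P_3,0)$ the Hessian of $r$ is bounded and its $(p,q)$ block is at most $-c\Id$. Taylor's formula and Young's inequality give $\RTD-\RSD\le-c\Var p+C\Var i$. Since $\Var i\le2t^2\Var p+C\delta^2$, the last claim follows.
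\end{proof}

As the gains tend to zero, $\lambda_1,\lambda_2\to\frac1{2(1+P)}$ and $\lambda_3\to\frac1{2(1+P_3)}$. For an input in dimension $m$, define
\[
\Lag(X)=F(X)-\sum_{i=1}^3\lambda_i\E|X_i|^2-m\lambda_0,
\]
with $\Lag=0$ if $m=0$. By Lemma~\ref{lem:mult},
\begin{equation}\label{eq:dual}
R^{(k)}-\RTD\le\frac1k\sup_{X\text{ in }\mathbb R^k}\Lag(X).
\end{equation}
In a fixed dimension, $h(U+Z)$ is continuous under mean-square convergence of $U$ \cite{PW}. We may thus restrict the supremum to bounded inputs. We may also center them.

Let $K_i=\Cov X_i$, $K=K_1+K_2$ and $M=K^{1/2}$. Call a centered input \emph{regular} if
\begin{equation}\label{eq:reg}
\|M-\sqrt P\,\Id\|\le\zeta,\qquad \|K_3-P_3\Id\|\le\zeta.
\end{equation}
The constant $\zeta>0$ depends only on the powers and is fixed in the proof of Lemma~\ref{lem:gauss}. We take it small enough that the eigenvalues of $K/P$ and $K_3/P_3$ lie in $[1/2,2]$.

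\begin{lemma}\label{lem:reg}
Every centered input can be projected onto a subspace, possibly $\{0\}$, so that it becomes regular and $\Lag$ does not decrease.
\end{lemma}
\begin{proof}
If $X$ is not regular, there is a unit vector $e$ for which $p=e^TKe$ and $q=e^TK_3e$ satisfy $|\sqrt p-\sqrt P|>\zeta$ or $|q-P_3|>\zeta$. Let $X'$ be the projection of all three vectors onto $e^\perp$. Apply the chain rule to the four entropies in \eqref{eq:F}. The conditional entropy of each coordinate along $e$ is at least that of the noise, and at most the Gaussian entropy for its variance. Hence
\[
\Lag(X)-\Lag(X')\le\tfrac12\log(1+p+g^2q)+\tfrac12\log(1+q+tp)-\min(\lambda_1,\lambda_2)p-\lambda_3q-\lambda_0.
\]
The right side tends to $-\infty$ as $p+q\to\infty$, uniformly for small gains. As the gains tend to zero, it converges locally uniformly to a strictly concave function whose maximum is zero and is attained at $(P,P_3)$. For small gains it is therefore negative at all the pairs $(p,q)$ in question. Repeat until the input is regular.
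\end{proof}

\subsection{Gaussian inputs}
Let $\Lag_{\mathrm G}$ be the value of $\Lag$ for centered Gaussian inputs with covariances $K_1,K_2,K_3$. Define the overlap $\ell=\tr(K_1K_2)$.

\begin{lemma}\label{lem:gauss}
For regular inputs, $\Lag_{\mathrm G}\le-c\delta^2\ell$.
\end{lemma}
\begin{proof}
Write $K_1=MQM$ and $K_2=M(\Id-Q)M$ with $0\preceq Q\preceq\Id$. Put $K_W=b^2M^2+(a^2-b^2)MQM$. Then $\Lag_{\mathrm G}$ equals
\[
\Phi(M,K_3,Q)=\frac12\log\frac{\det(\Id+M^2+g^2K_3)\det(\Id+K_3+K_W)}{\det(\Id+g^2K_3)\det(\Id+K_W)}-\sum_{i=1}^3\lambda_i\tr K_i-m\lambda_0.
\]

First let $Q=\Pi$ be an orthogonal projection, and write $\Pi^\perp=\Id-\Pi$. Consider the point
\[
M_\Pi=\sqrt{p_1}\,\Pi+\sqrt{p_2}\,\Pi^\perp,\qquad K_{3,\Pi}=q_1\Pi+q_2\Pi^\perp.
\]
By \eqref{eq:kkt}, $\Phi=0$ there. The gradients in $M$ and $K_3$ are linear combinations of $\Pi$ and $\Pi^\perp$, so they also vanish by \eqref{eq:kkt}.

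The second derivative of $\Phi$ in a symmetric direction $(\dot M,\dot K_3)$ is a fixed finite sum of traces of matrix products. Each product has two factors from $\{\dot M,\dot K_3\}$. Its other factors are bounded and depend continuously on $M$, $K_3$ and the gains in operator norm, uniformly in $m$ and $\Pi$. At zero gains, $M=\sqrt P\,\Id$ and $K_3=P_3\Id$, the second derivative is
\[
-\frac{2P}{(1+P)^2}\|\dot M\|_F^2-\frac1{2(1+P_3)^2}\|\dot K_3\|_F^2.
\]
We can therefore fix $\zeta$ so that, for small gains, $\Phi(\cdot,\cdot,\Pi)$ is strongly concave on the convex set \eqref{eq:reg}, uniformly in $m$ and $\Pi$. For small gains this set contains $(M_\Pi,K_{3,\Pi})$. Since $\Pi M_\Pi^2\Pi^\perp=0$, we obtain
\begin{equation}\label{eq:proj}
\Phi(M,K_3,\Pi)\le-c\|M-M_\Pi\|_F^2\le-c'\|\Pi K\Pi^\perp\|_F^2.
\end{equation}

Now let $Q$ vary. We use a matrix form of the convexity found in \cite{CS}. Put $T=(\Id+K_W)^{-1}$ and $T'=(\Id+K_3+K_W)^{-1}$, so that $T\pm T'\succeq c\Id$. With $\dot K_W=(a^2-b^2)M\dot QM$, the second derivative in the direction $\dot Q$ is
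\[
\tfrac12\tr\big((T-T')\dot K_W(T+T')\dot K_W\big)\ge c\delta^2\|M\dot QM\|_F^2.
\]
Let $\Pi$ be the spectral projection of $Q$ above a threshold drawn uniformly from $[0,1]$. Then $\E\Pi=Q$. Strong convexity, \eqref{eq:proj} and $\delta\le1$ give
\[
\Phi(M,K_3,Q)\le-c\delta^2\,\E\big[\|\Pi K\Pi^\perp\|_F^2+\|M(\Pi-Q)M\|_F^2\big].
\]
The two expected terms are $\tr(QK^2)-\E\tr(\Pi K\Pi K)$ and $\E\tr(\Pi K\Pi K)-\tr(QKQK)$. Their sum is $\ell$.
\end{proof}

\subsection{Non-Gaussian inputs}
Let $U^{\mathrm G}$ be Gaussian with the mean and covariance of $U$, and put $\Delta(U)=D(U\|U^{\mathrm G})=h(U^{\mathrm G})-h(U)$. We use three facts:
\begin{align}
\Delta(TU+G)&\le\Delta(U)\quad\text{for a matrix $T$ and an independent Gaussian $G$},\label{eq:f1}\\
\Delta(U,V+Z)&\le\Delta(U)+\tfrac12\E|V|^2,\label{eq:f2}\\
d_2(U,U^{\mathrm G})^2&\le2\|\Cov U\|\,\Delta(U).\label{eq:f3}
\end{align}
The first is data processing. The second holds because $h(V+Z|U)\ge h(Z)$, while its Gaussian counterpart is at most $h(Z)+\frac12\E|V|^2$. The third is Talagrand's inequality \cite{Tal}.

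Fix a bounded regular input. The covariances of $S,W,X_3$ and $gX_3$ are at most $B\Id$, where $B=2(P+P_3)$. Put $\sigma=1/(2+2B)$ and
\[
\Delta_1=\Delta(Y_1),\quad\Delta_2=\Delta(Y_2),\quad\Delta_3=\Delta(gX_3+Z),\quad\Delta_W=\Delta(W+Z),\quad\Delta_S(\tau)=\Delta(\sqrt\tau S+Z).
\]
By \eqref{eq:F},
\begin{equation}\label{eq:split}
\Lag=\Lag_{\mathrm G}-\Delta_1-\Delta_2+\Delta_3+\Delta_W.
\end{equation}

\begin{lemma}\label{lem:deconv}
We have $\Delta_3\le Cg^2(\Delta_2+\Delta_W)$, and $\Delta_S(\tau)\le C\tau(\Delta_1+\Delta_3)$ for $0\le\tau\le\sigma$.
\end{lemma}
\begin{proof}
Let $U,V$ be independent with covariances at most $B\Id$. With all summands independent, the triangle inequality and \eqref{eq:f3} give
\begin{align*}
d_2(U+V^{\mathrm G}+Z,\,U^{\mathrm G}+V^{\mathrm G}+Z)&\le d_2(V^{\mathrm G}+Z,\,V+Z)+d_2(U+V+Z,\,U^{\mathrm G}+V^{\mathrm G}+Z)\\
&\le C\sqrt{\Delta(V+Z)+\Delta(U+V+Z)}.
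\end{align*}
Multiply the two vectors on the left by $\sqrt\tau$ and add Gaussian noise of covariance $\Id-\tau(\Id+\Cov V)\succeq\Id/2$. By \eqref{eq:smooth},
\[
\Delta(\sqrt\tau U+Z)\le C\tau\,[\Delta(V+Z)+\Delta(U+V+Z)].
\]
Apply this with $(U,V,\tau)=(X_3,W,g^2)$ and with $(U,V)=(S,gX_3)$.
\end{proof}

The next lemma is the main step. Put $\omega=\delta^2$ if $ab\ge0$ and $\omega=t^2$ if $ab<0$. In both cases $\omega\le t^2$.

\begin{lemma}\label{lem:key}
With $\eta=\Delta_S(\sigma)+t\ell$, we have $\Delta_W\le\Delta_S(t)+C\omega\eta$.
\end{lemma}
\begin{proof}
We may assume $0<t\le\sigma/8$. Introduce the auxiliary observations
\[
O_i=\sqrt{2t}\,X_i+Z_i'\quad(i=1,2),\qquad Y=\sqrt{\sigma/2}\,S+Z.
\]

\emph{Step 1: $\Delta(O_i,Y)\le C\eta$.} By symmetry take $i=1$. Let $\Pi$ be the spectral projection of $K_1$ on $[P/4,\infty)$, and let $\Xi=X_1-\Pi S=\Pi^\perp X_1-\Pi X_2$. In an eigenbasis of $K_1$, let $x_j,y_j$ be the diagonal entries of $K_1,K_2$. Then $x_j+y_j\ge P/2$ and $\ell=\sum_jx_jy_j$. Therefore
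\[
\E|\Xi|^2=\sum_{x_j<P/4}x_j+\sum_{x_j\ge P/4}y_j\le\frac{4\ell}P.
\]
The linear map $T(u,v)=(\sqrt{2t/\sigma}\,\Pi u+v/\sqrt2,\ u/\sqrt2)$ is a contraction. Apply it to $(\sqrt\sigma S+Z,\ 2\sqrt t\,\Xi+Z')$ and add Gaussian noise of covariance $\Id-TT^T$. The result has the law of $(O_1,Y)$. By \eqref{eq:f1} and \eqref{eq:f2}, $\Delta(O_1,Y)\le\Delta_S(\sigma)+8t\ell/P$.

\emph{Step 2: conditional covariances.} Let $A_i=\Cov(X_i|O_i)$. Its Gaussian counterpart is $\bar A_i=K_i(\Id+2tK_i)^{-1}$. Let $e_i$ be $\E[X_i|O_i]$ minus the best linear estimate of $X_i$ from $O_i$. Orthogonality gives
\begin{equation}\label{eq:orth}
\E A_i=\bar A_i-\E e_ie_i^T.
\end{equation}
Put $\Omega=\Id+\frac\sigma2(\bar A_1+K_2)$, so that $\Id\preceq\Omega\preceq2\Id$. Since $X_2$ is independent of $(X_1,O_1)$, we have $\Cov(Y|O_1)=\Omega+\frac\sigma2(A_1-\bar A_1)$. Let $\mu_j>-1$ be the eigenvalues of $\frac\sigma2\Omega^{-1/2}(A_1-\bar A_1)\Omega^{-1/2}$. The chain rule for divergence and the Gaussian maximum-entropy bound, applied given $O_1$, yield
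\[
\Delta(O_1,Y)\ge\frac12\E\Big[\frac\sigma2e_1^T\Omega^{-1}e_1+\sum_j\big(\mu_j-\log(1+\mu_j)\big)\Big].
\]
We have $\mu-\log(1+\mu)\ge\frac14\min(\mu^2,|\mu|)$. Separate the eigenvalues $\mu_j\le1$ from those above $1$, and use Step 1. For $i=1$, and likewise for $i=2$, we obtain $\E|e_i|^2\le C\eta$ and a decomposition into symmetric matrices
\begin{equation}\label{eq:dec}
A_i-\bar A_i=E_i+E_i',\qquad\|E_i\|\le C,\quad\E\|E_i\|_F^2\le C\eta,\quad E_i'\succeq0,\quad\E\tr E_i'\le C\eta.
\end{equation}
We have no comparable bound on $\E\|E_i'\|_F^2$. Step 3 uses the positivity of $E_i'$ instead.

\emph{Step 3: interpolation.} Let $\mathbf X=(X_1,X_2)$. For $|\rho|\le1$ put
\[
H=\begin{pmatrix}0&\Id\\ \Id&0\end{pmatrix},\qquad\Gamma_\rho=t(\Id+\rho H),\qquad V_\rho=\Gamma_\rho^{1/2}\mathbf X+Z,\qquad\phi(\rho)=\Delta(V_\rho).
\]
The function $\phi$ is continuous, and a rotation shows that $\phi(1)=\Delta_S(t)$. Let $A=\Cov(\mathbf X|V_\rho)$, and let $\bar A\preceq K_1\oplus K_2$ be its Gaussian counterpart. For $|\rho|<1$, the gradient and Hessian formulas for mutual information in Gaussian noise \cite{PV,PP}, applied in an eigenbasis of $H$, state that
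\[
\frac{d}{d\rho}I(\mathbf X;V_\rho)=\frac t2\E\tr(HA),\qquad\frac{d^2}{d\rho^2}I(\mathbf X;V_\rho)=-\frac{t^2}2\E\tr(HAHA).
\]
At $\rho=0$ both $A$ and $\bar A$ are block diagonal, so $\phi'(0)=0$. Also,
\[
\phi''(\rho)=\frac{t^2}2\big[\E\tr(HAHA)-\tr(H\bar AH\bar A)\big].
\]
Although $H$ is indefinite, $\tr(HAHA)$ is increasing on positive semidefinite matrices. Indeed, $A\succeq A'\succeq0$ implies $\tr(HAHA)\ge\tr(HAHA')\ge\tr(HA'HA')$.

Since $\Gamma_\rho\preceq2t\Id$, we can generate $V_\rho$ from $(O_1,O_2)$ and independent noise. The law of total covariance then gives $A\succeq\hat A_1\oplus\hat A_2$, where $\hat A_i=\E[A_i|V_\rho]$. Hence
\[
\phi''(\rho)\ge t^2\big[\E\tr(\hat A_1\hat A_2)-\ell\big].
\]
By \eqref{eq:orth},
\[
\E\tr(\hat A_1\hat A_2)=\tr(\bar A_1\bar A_2)-\E e_1^T\bar A_2e_1-\E e_2^T\bar A_1e_2+\E\tr\big((\hat A_1-\bar A_1)(\hat A_2-\bar A_2)\big).
\]
The first term is at least $(1+2tB)^{-2}\ell\ge\ell-C\eta$. The next two are at least $-C\eta$. For the last term, take conditional expectations in \eqref{eq:dec}, which preserves all its bounds, and expand the product. The term from $E_1',E_2'$ is nonnegative. The term from $E_1,E_2$ is at least $-C\eta$ by the Cauchy--Schwarz inequality. Each mixed term is at least $-C\,\E\tr E_i'\ge-C\eta$.

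Thus $\phi''\ge-Ct^2\eta$, and so $\phi'(\rho)\ge-Ct^2\eta\rho$ for $0\le\rho<1$. Integrating gives
\[
\phi(\rho)\le\Delta_S(t)+Ct^2(1-\rho^2)\eta\qquad(0\le\rho\le1).
\]
Choose $\rho=[2ab/t]^+$. Then $t^2(1-\rho^2)=\omega$ and
\[
t\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}-\begin{pmatrix}a^2&ab\\ ab&b^2\end{pmatrix}=\begin{pmatrix}b^2&|ab|\\ |ab|&a^2\end{pmatrix}\succeq0.
\]
So $W+Z$ has the law of a linear function of $V_\rho$ plus independent Gaussian noise. By \eqref{eq:f1}, $\Delta_W\le\phi(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
Projections of Gaussian inputs are Gaussian. Lemmas~\ref{lem:reg} and \ref{lem:gauss} thus give $\Lag\le0$ for all Gaussian inputs, and $R^{\mathrm G}=\RTD$ follows as in \eqref{eq:dual}.

For a bounded regular input, Lemmas~\ref{lem:deconv} and \ref{lem:key} give
\[
\Delta_3+\Delta_W\le C(t+g^2)(\Delta_1+\Delta_2+\Delta_3+\Delta_W)+Ct\omega\ell.
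\]
For small gains this implies
\begin{equation}\label{eq:absorb}
\Delta_3+\Delta_W\le\tfrac12(\Delta_1+\Delta_2)+Ct\omega\ell.
\end{equation}
With \eqref{eq:split} and Lemma~\ref{lem:gauss}, we get
\begin{equation}\label{eq:master}
\Lag\le-\tfrac12(\Delta_1+\Delta_2)+(Ct\omega-c\delta^2)\ell.
\end{equation}
In dimension $m$ we have $\ell\le B^2m$. Lemma~\ref{lem:reg}, \eqref{eq:dual} and \eqref{eq:multi} now show that
\[
0\le C_\Sigma-\RTD\le B^2[Ct\omega-c\delta^2]^+.
\]

If $ab\ge0$, then $\omega=\delta^2$ and the right side is zero for small $t$. Both bounds in \eqref{eq:cusp} also vanish for small $t$, because $(a+b)^2\ge t$.

If $ab<0$, then $\omega=t^2$ and $t(a+b)^2\le\delta^2\le2t(a+b)^2$. This gives the upper bound in \eqref{eq:cusp}. Moreover, $(a^3-b^3)^2=(|a|^3+|b|^3)^2\ge t^3/2$. Theorem~\ref{thm:rm} and Lemma~\ref{lem:mult} give $C_\Sigma-\RTD\ge ct^3-C\delta^2$, which proves the lower bound.
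\end{proof}

\section{RM-TIN outperforms TIN with few letters}\label{sec:k}
RM-TIN uses inputs of growing dimension. We now show that inputs of a fixed dimension lose a logarithmic factor.

\begin{theorem}\label{thm:k}
Fix $P_1,P_2,P_3>0$. For small gains with $t>0$, and for every $k\ge1$,
\begin{equation}\label{eq:k}
R^{(k)}-\RTD\le\frac{Ck\,t^3}{\log(1/t)}.
\end{equation}
If also $a=-b$, then $R^{(k)}-\RTD\ge ct^3/\log(1/t)$. In the cusp $|a+b|\le ct$, the equality $R^{(k)}=C_\Sigma$ requires $k\ge c\log(1/t)$.
\end{theorem}
\begin{proof}
Put $L=\log(1/t)$. The last claim follows from \eqref{eq:k} and \eqref{eq:cusp}. For $k>L$, \eqref{eq:k} follows from \eqref{eq:cusp}. By \eqref{eq:dual} and Lemma~\ref{lem:reg}, it remains for \eqref{eq:k} to show that $\Lag\le Cm^2t^3/L$ for every bounded regular input in dimension $1\le m\le L$.

Assume $\Lag>0$. Then \eqref{eq:master}, \eqref{eq:absorb} and Lemma~\ref{lem:deconv} give $\Delta_S(\sigma)\le Ct^3L$. By \eqref{eq:f3}, we can couple $U=S+Z/\sqrt\sigma$ with $U^{\mathrm G}$ so that $\E|U-U^{\mathrm G}|^2\le Ct^3L$. Also, $\Lag_{\mathrm G}\le0$ and $\Delta_3\le\Delta_2+\Delta_W$. Hence \eqref{eq:split} and \eqref{eq:f1} give
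\begin{equation}\label{eq:two}
\Lag\le2\Delta_W\le2\sum_{i=1}^2\Delta(\sqrt tX_i+Z).
\end{equation}
The first two steps below follow Sapogov's method for the stability of Cram\'er's theorem (see \cite{BCG}).

\emph{Step 1: truncation.} Let $\nu=C_1\sqrt L$, with $C_1$ a large constant, and put $\tilde X_i=X_i1\{|X_i|\le\nu\}$ for $i=1,2$. The vector $U-X_i$ is independent of $X_i$. By Markov's inequality, its norm is at most $\nu/2$ with probability at least $1/2$. On that event, $|X_i|>\nu$ implies $|U|\ge|X_i|/2$. Therefore
\begin{align*}
\E|X_i-\tilde X_i|^2&\le8\,\E\big[|U|^2;\,|U|>\nu/2\big]\\
&\le C\,\E|U-U^{\mathrm G}|^2+C\,\E\big[|U^{\mathrm G}|^2;\,|U^{\mathrm G}|>\nu/4\big]\le Ct^3L.
\end{align*}
The last step is a Gaussian tail bound and uses $m\le L$. Split the noise into two equal parts and apply \eqref{eq:f1} and \eqref{eq:f2} to get
\begin{equation}\label{eq:trunc}
\Delta(\sqrt tX_i+Z)\le\Delta(\sqrt{2t}\tilde X_i+Z)+Ct^4L.
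\end{equation}

\emph{Step 2: third moments.} Put $\tilde U=\tilde X_1+\tilde X_2+Z/\sqrt\sigma$. For small $t$ we have $\E|\tilde U-U^{\mathrm G}|^2\le t^2$. Let $u$ be a unit vector, and let $z$ be complex with $|z|\le s=c_1\sqrt L$. If the constant $c_1$ is small enough, the Cauchy--Schwarz inequality gives
\[
\big|\E e^{zu^T\tilde U}-\E e^{zu^TU^{\mathrm G}}\big|\le Cts\,e^{2\nu s+Cs^2}\le t^{1/2},\qquad\big|\E e^{zu^TU^{\mathrm G}}\big|\ge e^{-Cs^2}\ge t^{1/4}.
\]
So $\E e^{zu^T\tilde U}$ has no zero in this disc, and neither does its factor $\E e^{zu^T\tilde X_i}$. The logarithm of that factor vanishes at $0$ and has real part at most $\nu s$. By the Borel--Carath\'eodory inequality, its third derivative at $0$ has modulus at most $12\nu/s^2\le C/\sqrt L$.

This derivative is $\E(u^T\xi)^3$, where $\xi=\tilde X_i-\E\tilde X_i$. By polarization, the tensor $\E\xi^{\otimes3}$ is bounded by $C/\sqrt L$ on every triple of unit vectors. Fixing two coordinate indices therefore leaves a vector of norm at most $C/\sqrt L$. Summing over these indices gives $\|\E\xi^{\otimes3}\|_F^2\le Cm^2/L$.

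\emph{Step 3: expansion.} Let $\tau=2t$. Let $f$, $f_{\mathrm G}$ and $\varphi$ be the densities of $\sqrt\tau\xi+Z$, $\sqrt\tau\xi^{\mathrm G}+Z$ and $Z$. Since $\tr\Cov\xi\le\nu^2$, we have $f_{\mathrm G}\ge e^{-\tau\nu^2/2}\varphi\ge\varphi/2$. Bound the divergence by the $\chi^2$ divergence and use $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{x^Tx'}$. This gives
\[
\Delta(\sqrt\tau\xi+Z)\le2\int\frac{(f-f_{\mathrm G})^2}{\varphi}=2\sum_{j\ge3}\frac{\tau^j}{j!}\big\|\E\xi^{\otimes j}-\E(\xi^{\mathrm G})^{\otimes j}\big\|_F^2.
\]
Let $\xi'$ be an independent copy of $\xi$, and note that $|\xi|\le2\nu$. With $\tau_0=1/(4\nu^2)$ in place of $\tau$, the series is at most
\[
2\,\E e^{\tau_0\xi^T\xi'}+2\det\big(\Id-\tau_0^2(\Cov\xi)^2\big)^{-1/2}\le C.
\]
So the terms with $j\ge4$ contribute at most $C(\tau/\tau_0)^4\le Ct^4L^4$. By Step 2, the term $j=3$ is at most $Cm^2t^3/L$. Since $tL^5$ is bounded, \eqref{eq:two} and \eqref{eq:trunc} prove \eqref{eq:k}.

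\emph{Step 4: a scalar input for $a=-b$.} Here $\RTD=\RSD$ by Lemma~\ref{lem:mult}, and $R^{(k)}\ge R^{(1)}$. Let $\varepsilon>0$ be small. For $(v,\kappa)=(P_1,\varepsilon)$ and $(P_2,-\varepsilon)$, put $\psi(z)=vz^2/2+\kappa z^3/6$ and define real functions $f_1,f_2$ by
\[
f_j(x)=\frac1{2\pi}\int_{\mathbb R}e^{\psi(\theta+\mathrm iy)-(\theta+\mathrm iy)x}\,dy,\qquad|\theta|\le\frac v{2\varepsilon}.
\]
By Cauchy's theorem the integral does not depend on the real number $\theta$. Taking $\theta=0$ shows that $f_j$ has integral one and first four moments $0,v,\kappa,3v^2$. It also shows that $f_1*f_2$ is the $\mathcal N(0,P)$ density.

If $|x|\le v^2/(4\varepsilon)$, we can choose $\theta$ with $\psi'(\theta)=x$. Then $f_j(x)$ is a positive multiple of $\int e^{-(v+\kappa\theta)y^2/2}\cos(\kappa y^3/6)\,dy$, which is positive for small $\varepsilon$. For larger $|x|$, the choice $\theta=\operatorname{sgn}(x)\,v/(4\varepsilon)$ gives $|f_j(x)|\le Ce^{-c|x|/\varepsilon}$.

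Draw $X_j$ from the normalized positive part of $f_j$, then shift and scale it to mean $0$ and variance $P_j$. Let $X_3\sim\mathcal N(0,P_3)$. The third and fourth moments of $X_j$ differ from those of $f_j$ by $O(e^{-c/\varepsilon^2})$. The inequality $d_2(\mu,\mu')^2\le2\int x^2\,d|\mu-\mu'|$, applied before the shift and scaling, gives $d_2(S,\sqrt PZ)^2=O(e^{-c/\varepsilon^2})$. Take $\varepsilon^2=c_2/L$, with $c_2$ so small that these errors are $O(t^4)$.

By \eqref{eq:smooth}, receiver 1 loses $O(t^4)$ relative to SD-TIN. For $u\in[1,1+P_3]$, let $v_u$ be the variance of $W+\sqrt uZ$. Its third moment is $m_3=2a^3\varepsilon+O(t^4)$ and its fourth moment is bounded. Apply \eqref{eq:cr} to $y\mapsto y-\beta(y^2-v_u)$, with $\beta$ a small constant multiple of $m_3$. This gives $J(W+\sqrt uZ)\ge1/v_u+cm_3^2$. By \eqref{eq:db}, $R^{(1)}-\RSD\ge ct^3/L-Ct^4$, which completes the proof.
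\end{proof}

\section{Discussion}\label{sec:disc}
Every Gaussian TIN rate depends on $a$ and $b$ only through their squares. The sum-capacity also depends on their signs. For fixed powers and small gains, Theorem~\ref{thm:cusp} shows that changing $b=a$ to $b=-a$ raises $C_\Sigma$ by an amount of order $a^6$.

The cusp comes from a competition between two mechanisms. Time division gains at most $C(a^2-b^2)^2$ over SD-TIN, and it requires the MAC users to occupy different dimensions. Opposite skews gain a multiple of $(a^3-b^3)^2$, and they cancel only in dimensions that the users share. Near the line $a=-b$, these two quantities balance when $|a+b|$ is of order $t$. At $a=-b$, the input \eqref{eq:rm} has $\Delta_S(\sigma)=o(n)$ and $\Delta_W\ge ct^3n$ for large $n$, so the order $t^3$ in Lemma~\ref{lem:key} cannot be improved.

The rate differences are small. For $P_1=P_2=P_3=10$ and $a=-b=0.2$, the margin in \eqref{eq:gain} is about $2.7\times10^{-4}$ nats, for any $g$. Their significance is for exact capacity results. For any positive powers and any fixed $k$, there is no neighbourhood of zero cross gains on all of which $k$-letter TIN is optimal. In the 2-user IC, one Gaussian letter suffices on such a neighbourhood.

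\section{Conclusion}\label{sec:concl}
In the real PIMAC with positive powers, naive TIN can be optimal only when $a=b$. For fixed powers and small cross gains, TDMA-TIN with power allocation is optimal outside a cusp around $a=-b$ whose width is of order $a^2+b^2$. Inside a narrower cusp of the same order, the gap is of order $(a^2+b^2)^3$ and random-matrix inputs attain this order.

We have not computed the constants in Theorems~\ref{thm:cusp} and \ref{thm:k}, including the threshold on the gains. The exact boundary of the cusp and the leading coefficient of the gap remain open. It is also open whether, for one fixed channel in the cusp, some finite $k$ attains the sum-capacity.

\end{document}
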